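# A Square Law for Reinforcement Learning with Approximate Invariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant kernels speed up reinforcement learning (RL) in environments with a known symmetry. We determine what is lost when the symmetry holds only up to an error $\epsilon$. With $d$ invariant features, the theory of misspecified models predicts a loss of $\epsilon\sqrt d$ per episode. We show that if the initial state is randomly transformed by the group, the optimal loss is instead of order $\epsilon+\epsilon^2\sqrt d$. Our lower and upper bounds match up to logarithms for every finite group, kernel spectrum, horizon and degree of initial imbalance. The lower bound holds for all learners, including those that use non-invariant information. Optimistic least-squares value iteration with the invariant kernel is not optimal: under its best tuning it loses $\epsilon+\epsilon^{3/2}\sqrt d$. For worst-case kernels with eigendecay $m^{-p}$, amplification of the error can be avoided exactly when $p\ge2$, whereas the least-squares algorithm needs $p\ge3$.

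## 1 INTRODUCTION

RL in large state spaces depends on prior structure, and symmetry is among the easiest kinds to specify. Cioba et al. (2025) build a known finite group $G$ into kernel-based optimistic value iteration (KOVI) by averaging the kernel over $G$, and give regret bounds that decrease with $|G|$. Their analysis requires exact symmetry, and they leave approximate symmetry for future work.

Physical symmetries are seldom exact: the two motors of a robot differ slightly, or the floor is tilted. If the symmetry fails by $\epsilon$, the invariant model is misspecified by $\epsilon$, and sequential decision making amplifies such errors. With $d$ features, the worst-case loss per episode is of order $\epsilon\sqrt d$ (Lattimore et al., 2020; Zanette et al., 2020). On this account, an invariant model with a million features guarantees nothing once the symmetry is broken by one part in a thousand.

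How far can a symmetry be broken before it stops being useful? The answer depends on a detail that is irrelevant under exact symmetry. In the Fixed Layout experiment of Cioba et al., each episode starts from a uniformly random transformation of the layout. Their placement task starts from an empty board. In both cases the initial law is invariant. Symmetry breaking must then act *twice* before it can bias the learner: once to make some orientations more likely, and again to treat those orientations differently. Only $\epsilon^2$ is amplified, and the tolerable error rises from $d^{-1/2}$ to $d^{-1/4}$.

**Contributions:**

1. We construct approximately symmetric MDPs in which two defects combine to hide the best action from every learner. This gives a lower bound for every nontrivial finite group and every spectrum (Theorem 1).
2. We prove that the first-order effect of symmetry breaking on average Bellman errors cancels (Proposition 1). An elimination algorithm then matches the lower bound up to logarithms, including its dependence on the horizon (Theorem 2).
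3. We show that KOVI has exponent $3/2$ in place of $2$. No choice of its bonus or regularization parameters improves this (Theorem 3).

## 2 RELATED WORK

**Regret Bounds under Misspecification.** KOVI is due to Yang et al. (2020) and extends the linear algorithm of Jin et al. (2020). Under uniform misspecification $\epsilon$, a loss of order $\epsilon\sqrt d$ per episode is attainable (Zanette et al., 2020). It cannot be avoided with polynomially many samples, up to logarithms (Du et al., 2020; Lattimore et al., 2020). Bogunovic and Krause (2021) give a kernel bandit upper bound, and Maran and Szepesvári (2026) reduce the amplification for particular classes of kernels. Li and Yang (2023) require only that moments of the absolute error be small under every policy. None of these results gives a square law, because the absolute error in our setting can be of order $\epsilon$ at a typical visited state.

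We use two tools from this literature. Hiding a good action among nearly orthogonal ones comes from Du et al. and Lattimore et al. Our algorithm adapts OLIVE (Jiang et al., 2017), whose robustness to approximate low-rank structure is known, and tests at several accuracies as in Dong et al. (2020).

**Invariant Kernel Methods.** Brown et al. (2024) show that group averaging is an orthogonal projection of the RKHS, and bound the sample complexity of invariant Bayesian optimization. In supervised learning, Elesedy and Zaidi (2021) exploit the orthogonality of invariant and non-invariant components under an invariant input law, and Petrache and Trivedi (2023) study approximate equivariance. The same orthogonality underlies Proposition 1. In RL, however, the defective dynamics generate the input law and destroy its invariance. The principle that symmetry breaking can first appear at second order is classical in physics (Ademollo and Gatto, 1964).

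**RL with Symmetry.** Cioba et al. (2025) and Mazouz et al. (2026) bound the cost of learning under exact symmetry. Ravindran and Barto (2004) and Park et al. (2025) show that approximate symmetry perturbs optimal values to first order in $\epsilon$. These are approximation results. They account for the term $H^2\epsilon$ below, but not for the amplification caused by learning. To our knowledge, neither the optimal loss nor the loss of KOVI under approximate symmetry was previously known.

## 3 PRELIMINARIES AND PROBLEM FORMULATION

### 3.1 Episodic Markov Decision Processes

Let $M=(\mathcal S,\mathcal A,H,P,r,\mu)$ have horizon $H\ge4$, transition laws $P_h(\cdot\mid z)$ and deterministic rewards $r_h(z)\in[0,1]$, where $z\in\mathcal Z=\mathcal S\times\mathcal A$. Initial states are drawn independently from $\mu$. The spaces are finite, but no bound depends on their size.

Write $J(\pi)$ for the expected return of a policy, $J^\star$ for its maximum, and $V_h^\star,Q_h^\star$ for the optimal value functions. The expected regret of a learner is
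$$R(T)=TJ^\star-\mathbb E[\text{reward collected in }T\text{ episodes}].$$
The letters $c,C$ denote positive absolute constants.

### 3.2 Approximately Symmetric RL

A finite group $G$ with $|G|\ge2$ acts on $\mathcal S$ and $\mathcal A$, and diagonally on $\mathcal Z$. The *symmetrization* $\bar M$ of $M$ is given by
$$\bar r_h(z)=\frac1{|G|}\sum_{g}r_h(gz),\qquad \bar P_h(s'\mid z)=\frac1{|G|}\sum_gP_h(gs'\mid gz).$$
It is exactly symmetric, so its optimal value functions $\bar V_h^\star,\bar Q_h^\star$ are invariant. For a law $\nu$ on $\mathcal S$ or $\mathcal Z$, let $\bar\nu$ be its group average. We call $\operatorname{imb}(\nu)=\mathrm{TV}(\nu,\bar\nu)$ its *imbalance*.

**Definition 1.** Let $\epsilon\in(0,1]$ and $\eta,\kappa\in[0,1]$. The MDP is *$(\epsilon,\eta,\kappa)$-symmetric* if, for all $h,z,g$:

1. $|r_h(z)-\bar r_h(z)|\le\epsilon$ and $\mathrm{TV}(P_h(\cdot\mid z),\bar P_h(\cdot\mid z))\le\epsilon$;
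2. $\operatorname{imb}(\mu)\le\eta$;
3. $\mathrm{TV}(\bar P_h(\cdot\mid gz),\bar P_h(\cdot\mid z))\le\kappa$.

Conditions 2 and 3 are vacuous when $\eta=\kappa=1$. A uniformly transformed initial state gives $\eta=0$. The parameter $\kappa$ measures how well the dynamics remember orientation. Assumption 1 of Cioba et al. makes each $P_h(s'\mid\cdot)$ invariant, which is the case $\kappa=0$. Define
$$\eta_1=\eta,\qquad \eta_{h+1}=\min\{1,\kappa\eta_h+\epsilon\},\qquad \delta_h=\epsilon\,\eta_h .$$

**Equivariant Policies.** A policy is *equivariant* if $\pi_h(ga\mid gs)=\pi_h(a\mid s)$. Choosing uniformly among the maximizers of an invariant function gives such a policy.

**Proposition 1 (Cancellation).** *Let $M$ be $(\epsilon,\eta,\kappa)$-symmetric, and let $\nu_h$ be the law of $z_h$ in $M$ under an equivariant policy. Then $\operatorname{imb}(\nu_h)\le2\eta_h$. For invariant $V:\mathcal S\to[0,H-1]$, the error $e_{h,V}=(r_h+P_hV)-(\bar r_h+\bar P_hV)$ averages to zero on every orbit and satisfies*
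$$\|e_{h,V}\|_\infty\le H\epsilon,\qquad |\mathbb E_{\nu_h}e_{h,V}|\le4H\delta_h .$$
*Moreover, $\|V_1^\star-\bar V_1^\star\|_\infty\le H^2\epsilon$.*

See Appendix A for the proof. When $\eta=0$ we have $\delta_h\le H\epsilon^2$.

### 3.3 Main Technical Assumptions

The learner knows $G$, the parameters $\epsilon,\eta,\kappa$, and a kernel $k_G(z,z')=\langle\phi(z),\phi(z')\rangle$ with invariant features $\phi:\mathcal Z\to\ell^2$.

**Assumption 1.** For all $h$ and all invariant $V$, we have $\|\bar r_h\|_{k_G}\le2$ and $\|\bar P_hV\|_{k_G}\le2\|V\|_\infty$.

This is automatic if $k_G$ is the average of a base kernel $k$ with $k(gz,gz')=k(z,z')$ and $M$ satisfies the same bounds for $k$. Indeed, $\bar r_h$ and $\bar P_hV$ are the group averages of $r_h$ and $P_hV$, and averaging is an orthogonal projection.

**Assumption 2 (Spectrum).** For all $z$ and $m$, $\phi_m(z)^2\le\lambda_m$. Here $1=\lambda_1=\lambda_2=\lambda_3\ge\lambda_4\ge\dots\ge0$ and $\Sigma:=\sum_m\lambda_m<\infty$.

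Up to scaling, this says that the Mercer eigenvalues are at most $\lambda_m$ and the eigenfunctions are bounded. The three unit entries leave room for constants and two absorbing states. Our two running examples are:

- *dimension $d$*, where $\lambda_m=\mathbf 1\{m\le d\}$;
- the *eigendecay profile* of Cioba et al., where $\lambda_m=(m|G|)^{-p}$ for $m\ge4$ and $p>1$.

An *instance* is an $(\epsilon,\eta,\kappa)$-symmetric MDP together with a kernel satisfying both assumptions.

### 3.4 LSVI Algorithm

KOVI has a regularizer $\rho>0$ and a bonus weight $\beta>0$. In episode $t$ it sets $V^t_{H+1}=0$ and computes, for $h=H,\dots,1$,
$$\Lambda_h^t=\rho I+\sum_{j<t}\phi(z_h^j)\phi(z_h^j)^\top,\qquad \sigma_h^t(z)=\sqrt\rho\,\|\phi(z)\|_{(\Lambda_h^t)^{-1}},$$
$$\widehat Q_h^t(z)=\phi(z)^\top(\Lambda_h^t)^{-1}\sum_{j<t}\phi(z_h^j)\big(r_h(z_h^j)+V_{h+1}^t(s_{h+1}^j)\big).$$
The function $Q_h^t$ is $\widehat Q_h^t+\beta\sigma_h^t$ clipped to $[0,H-h+1]$, and $V_h^t(s)=\max_aQ_h^t(s,a)$. The agent acts greedily. To resolve ties, it chooses uniformly among the maximizers of the unclipped index.

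## 4 THEORETICAL ANALYSIS

### 4.1 Information Gain

For $\alpha\in(0,1]$ define
$$\psi(\alpha)=\Big(\sum_m\min\{\lambda_m,\alpha^2\}\Big)^{1/2},\qquad \gamma(\alpha)=\sum_m\log\Big(1+\frac{\lambda_m}{\alpha^2}\Big),\qquad \Psi(\alpha)=\alpha\sqrt{\gamma(\alpha)},$$
and set $\psi(0)=\Psi(0)=0$. The function $\psi$ is the kernel complexity of Mendelson (2002). Termwise comparison shows that $\psi$ and $\Psi$ are nondecreasing, that $\psi(\alpha)/\alpha$ and $\gamma$ are nonincreasing, and that
$$\gamma(\alpha)>2,\qquad \alpha\le\Psi(\alpha)\le\psi(\alpha)\sqrt{\log(e+\alpha^{-2})}.\tag{1}$$
The following standard fact says that $\gamma$ bounds the information gain.

**Lemma 1.** *If $x_1,\dots,x_n$ satisfy $x_{i,m}^2\le\lambda_m$ and $\Lambda_i=n\alpha^2I+\sum_{j<i}x_jx_j^\top$, then $\sum_i\log(1+\|x_i\|^2_{\Lambda_i^{-1}})\le\gamma(\alpha)$.*

Indeed, the sum equals $\log\det\big(I+(n\alpha^2)^{-1}\sum_ix_ix_i^\top\big)$, and Hadamard's inequality applies.

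### 4.2 Lower Bound for All Learners

The price of approximate symmetry per episode turns out to be
$$\boxed{\,F=\min\Big\{H,\ H^2\epsilon+H\sum_{h=1}^H\psi(\epsilon\,\eta_h)\Big\}.\,}$$

**Theorem 1.** *Fix any $G$, any spectrum, and any $H,T,\epsilon,\eta,\kappa$. There are spaces $\mathcal S,\mathcal A$, an action of $G$ and a kernel $k_G$ such that every learner has, on some instance,*
$$R(T)\ge\frac{c\,TF}{\sqrt{\log(HT)}}.$$
*This holds even when the rewards are known and exactly invariant.*

The construction is in Appendix B. Each state has a hidden orientation, and one defect tilts its law by about $\eta_h$. A second defect, of size $\epsilon$, is correlated with that orientation. Their product cancels *exactly* every invariant signal below about $\epsilon\eta_h$. The learner therefore receives no information about an action whose advantage is about $\psi(\epsilon\eta_h)$.

### 4.3 Regret Bounds and Discussion

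Fix $\alpha=2^{-L}$ with $L\ge1$. Let $\mathcal F_h$ be a maximal $H\alpha$-separated subset, in supremum norm, of
$$\{f:\|f\|_{k_G}\le2H,\ 0\le f\le H-h+1\}.$$
Put $\mathcal F=\prod_h\mathcal F_h$ and $N_\alpha=\max_h|\mathcal F_h|$. If $\sum_{m>D}\lambda_m\le\alpha^2/64$, then the first $D$ weights of distinct elements are at distance at least $H\alpha/(2\sqrt\Sigma)$. Hence $\log N_\alpha\le D\log(1+8\sqrt\Sigma/\alpha)$.

For $f\in\mathcal F$, let $V_h^f(s)=\max_af_h(s,a)$ and $V^f_{H+1}=0$, and let $\pi^f$ be uniform on the maximizers. Define
$$U(f)=\mathbb E_\mu V_1^f,\qquad \mathcal E_h(f,\pi)=\mathbb E_\pi\big[f_h(z_h)-r_h(z_h)-V_{h+1}^f(s_{h+1})\big].$$
Write $\widehat{\mathcal E}_h(f)$ for the empirical version on the current batch of episodes. Finally, set
$$\iota=\log(4HN_\alpha^2T^2),\qquad n_\ell=\lceil2\iota\,4^\ell\rceil,\qquad \alpha_{h,\ell}=\max\{2^{-\ell},\delta_h\}.$$

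**Algorithm 1 (Equivariant elimination).** Start with $\mathcal V=\mathcal F$, $\widehat U=0$ and $\ell^\star=0$. Repeat the following round until $T$ episodes have been played.

1. Choose $f\in\arg\max_{\mathcal V}\widehat U$. If $\mathcal V$ is empty, act arbitrarily from now on.
2. For $\ell=1,\dots,L$, run $\pi^f$ for a batch of $n_\ell$ episodes.
   - (a) If $\ell>\ell^\star$, set $\ell^\star=\ell$, replace $\widehat U$ by the empirical version of $U$ on this batch, and end the round.
   - (b) Otherwise, if $\widehat{\mathcal E}_h(f)>30H\Psi(\alpha_{h,\ell})$ for some $h$, fix one such $h$. Delete from $\mathcal V$ every $f'$ with $|\widehat{\mathcal E}_h(f')|>7H\alpha_{h,\ell}$, and end the round.
3. If the round has not ended, play $\pi^f$ in all remaining episodes.

**Theorem 2.** *On every instance, Algorithm 1 satisfies*
$$R(T)\le T\Big(H^2\epsilon+31H\sum_{h}\Psi(\epsilon\,\eta_h)\Big)+CH^2\Psi(\alpha)\Big(T+\frac{LH\gamma(\alpha)\iota}{\alpha^2}\Big).$$

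The second term is the statistical cost and does not involve $\epsilon$. In dimension $d$, tuning $\alpha$ makes it $\widetilde O(\sqrt{H^5d^3T})$.

Let $R^\star(T)$ be the minimax regret for the worst choice of spaces, group action and kernel with the given spectrum.

**Corollary 1.** *For all $T\ge T_0$,*
$$\frac{c\,F}{\sqrt{\log(HT)}}\ \le\ \frac{R^\star(T)}T\ \le\ C\,F\sqrt{\log(e/\epsilon)} .$$

Here and below, the thresholds $T_0,T_1$ depend only on $H$, $\epsilon$ and the spectrum. In the running examples they are polynomial in $H$, $1/\epsilon$ and $d$, for fixed $p$. Appendix C proves both results. KOVI does not attain this rate.

**Theorem 3.**

*(a) Let $K$ be a power of two such that*
$$\Delta:=\tfrac14\min\Big\{1,\sqrt{K\min\{\lambda_{K+1},\epsilon^3\}}\Big\}\ge2\epsilon .$$
*There is an instance with $\eta=\kappa=0$ on which KOVI has $R(T)\ge\Delta T/2$ for every $T$. This holds for all $\rho,\beta>0$, even if they are chosen adaptively in each episode.*

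*(b) Let $\alpha=\epsilon\sqrt{\max_h\eta_h}$, $\rho=T\alpha^2$ and $\beta=7H$. For $T\ge T_1$, KOVI satisfies $R(T)\le T\big(3H^2\epsilon+20H^2\Psi(\alpha)\big)$ on every instance.*

See Appendix D for the proof.

**Remarks.** The exponent $3/2$ has a simple source. A defect of size $\epsilon$ can completely determine the orientation on orbits of total probability $\epsilon$, and on those orbits the regression target is biased by $\epsilon$. This bias has mean $\epsilon^2$ but root mean square $\epsilon^{3/2}$. Algorithm 1 depends on the mean, whereas least squares depends on the root mean square.

The first-order term $H^2\epsilon$ is needed only to compete with policies that exploit the defect. For equivariant $\pi$, telescoping and Proposition 1 give $J(\pi)\le\mathbb E_\mu\bar V_1^\star+4H\sum_h\delta_h$. Against the best equivariant policy, the proof of Theorem 2 therefore applies with $4H\sum_h\delta_h$ in place of $H^2\epsilon$.

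## 5 EXAMPLES

**Fixed Horizon.** In dimension $d$ we have $\psi(\alpha)=\alpha\sqrt d$. For the eigendecay profile, $\psi(\alpha)\asymp_p\alpha+\alpha^{1-1/p}|G|^{-1/2}$. In Theorem 3(a), take $K\asymp d$ and $K\asymp\epsilon^{-3/p}/|G|$, respectively. When its hypothesis fails, the term $\epsilon$ dominates and Theorem 1 supplies the lower bound.

This gives the following worst-case losses per episode for $T\ge\max\{T_0,T_1\}$. Each entry is tight up to logarithms and is capped at a constant.

| Start | Learner | Dimension $d$ | Eigendecay profile |
|---|---|---|---|
| Arbitrary ($\eta=1$) | Optimal | $\epsilon\sqrt d$ | $\epsilon+\epsilon^{1-1/p}/\sqrt{\lvert G\rvert}$ |
| Invariant ($\eta=0$) | KOVI, best tuning | $\epsilon+\epsilon^{3/2}\sqrt d$ | $\epsilon+\epsilon^{\frac32(1-1/p)}/\sqrt{\lvert G\rvert}$ |
| Invariant ($\eta=0$) | Optimal | $\epsilon+\epsilon^{2}\sqrt d$ | $\epsilon+\epsilon^{2(1-1/p)}/\sqrt{\lvert G\rvert}$ |

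The three rows tolerate errors up to $d^{-1/2}$, $d^{-1/3}$ and $d^{-1/4}$. For fixed $G$ and $T$ polynomial in $1/\epsilon$, the last column is $\widetilde O(\epsilon)$ for no $p$, for exactly $p\ge3$, and for exactly $p\ge2$, respectively.

**Long Horizons.** Let $\eta=0$, in dimension $d$. If the dynamics may remember orientation ($\kappa=1$), then
$$F\asymp\min\{H,\ H^2\epsilon+H^3\epsilon^2\sqrt d\}.$$
If they forget it ($\kappa=0$), the factor $H^3$ becomes $H^2$. The difference between equivariant transitions and transitions in the invariant RKHS is thus worth a factor $H$ in the amplified term.

### 5.1 Limitations

The lower bounds concern the worst kernel with a given spectrum, and particular kernels can amplify less. The state space in Theorem 1 grows with $T$. This is unavoidable, because tabular methods have sublinear regret on any fixed finite MDP.

Algorithm 1 needs upper bounds on $\epsilon,\eta,\kappa$ and is not computationally efficient. We do not claim that its statistical term is optimal. The two bounds for KOVI match only for fixed $H$.

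## 6 CONCLUSION

We have determined, up to logarithms, the price of using a symmetry that holds only approximately. The amplified quantity is the product of the symmetry error and the imbalance of the state distribution. Randomizing the initial orientation has no effect on an invariant learner under exact symmetry. Under approximate symmetry it squares the amplified error, and no learner can gain more. Whether a modification of KOVI can reach the exponent $2$ at similar computational cost is a natural next question.

## References

- M. Ademollo and R. Gatto (1964). Nonrenormalization theorem for the strangeness-violating vector currents. *Physical Review Letters* 13.
- I. Bogunovic and A. Krause (2021). Misspecified Gaussian process bandit optimization. *NeurIPS*.
- T. Brown, A. Cioba and I. Bogunovic (2024). Sample-efficient Bayesian optimisation using known invariances. *NeurIPS*.
- A. Cioba, A. Kayal, L. Toni, S. Vakili and A. Bernacchia (2025). Reinforcement learning using known invariances. arXiv:2511.03473.
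- K. Dong, J. Peng, Y. Wang and Y. Zhou (2020). Root-n-regret for learning in Markov decision processes with function approximation and low Bellman rank. *COLT*.
- S. Du, S. Kakade, R. Wang and L. Yang (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- B. Elesedy and S. Zaidi (2021). Provably strict generalisation benefit for equivariant models. *ICML*.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
- C. Jin, Z. Yang, Z. Wang and M. Jordan (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- T. Lattimore, C. Szepesvári and G. Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Y. Li and L. Yang (2023). On the model-misspecification in reinforcement learning. arXiv:2306.10694.
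- D. Maran and C. Szepesvári (2026). Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.
- R. Mazouz, H. Zhao, C. Hillar and C. Shewmake (2026). Sample complexity of equivariant reinforcement learning. arXiv:2609.36421.
- S. Mendelson (2002). Geometric parameters of kernel machines. *COLT*.
- J. Y. Park, S. Bhatt, S. Zeng, L. Wong, A. Koppel, S. Ganesh and R. Walters (2025). Approximate equivariance in reinforcement learning. *AISTATS*.
- M. Petrache and S. Trivedi (2023). Approximation-generalization trade-offs under (approximate) group equivariance. *NeurIPS*.
- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22.
- B. Ravindran and A. Barto (2004). Approximate homomorphisms: a framework for non-exact minimization in Markov decision processes. *KBCS*.
- Z. Yang, C. Jin, Z. Wang, M. Wang and M. Jordan (2020). Provably efficient reinforcement learning with kernel and neural function approximations. *NeurIPS*.
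- A. Zanette, A. Lazaric, M. Kochenderfer and E. Brunskill (2020). Learning near optimal policies with low inherent Bellman error. *ICML*.

## A Proof of Proposition 1

We measure signed measures by half their $\ell_1$ norm. Let $\mu_h$ be the law of $s_h$. Equivariance gives $\bar\nu_h(s,a)=\bar\mu_h(s)\pi_h(a\mid s)$, so $\operatorname{imb}(\nu_h)=\operatorname{imb}(\mu_h)$. Decompose
$$\mu_{h+1}=\bar\nu_h\bar P_h+(\nu_h-\bar\nu_h)\bar P_h+\nu_h(P_h-\bar P_h).$$
Group averaging commutes with $\bar P_h$. Hence the first term is invariant and the second has group average zero.

On each orbit, the positive and negative parts of $\nu_h-\bar\nu_h$ have equal mass. These masses sum over orbits to $\operatorname{imb}(\nu_h)$. By condition 3 and convexity, the second term has norm at most $\kappa\operatorname{imb}(\nu_h)$.

The third term has norm at most $\epsilon$, and so does its group average. Therefore
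$$\operatorname{imb}(\mu_{h+1})\le\min\{1,\kappa\operatorname{imb}(\mu_h)+2\epsilon\},$$
and induction gives $\operatorname{imb}(\nu_h)\le2\eta_h$.

For every $V$ with values in $[0,H-1]$, condition 1 gives $\|e_{h,V}\|_\infty\le\epsilon+(H-1)\epsilon$. Backward induction then gives $\|V_1^\star-\bar V_1^\star\|_\infty\le H^2\epsilon$.

If $V$ is invariant, then $\bar r_h+\bar P_hV$ is the group average of $r_h+P_hV$. So $e_{h,V}$ averages to zero on each orbit, and
$$|\mathbb E_{\nu_h}e_{h,V}|=|\langle\nu_h-\bar\nu_h,e_{h,V}\rangle|\le2\operatorname{imb}(\nu_h)\,H\epsilon\le4H\delta_h.\qquad\blacksquare$$

## B Proof of Theorem 1

### B.1 Parameters

Choose $\chi:G\to\{-1,0,1\}$ with sum zero and at most one zero value. Put $v=|G|^{-1}\sum_o\chi(o)^2\ge2/3$. For $\tau\in[0,1/2]$, let $\omega_\tau(o)=(1+\tau\chi(o))/|G|$. This is a law on $G$ with
$$\mathbb E_{\omega_\tau}\chi=v\tau,\qquad \mathbb E_{\omega_\tau}|\chi|=v,\qquad \mathrm{TV}(\omega_\tau,\omega_0)\le\tau/2 .$$

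The *orientation chain* on $G$ starts from $\omega_{\eta/2}$. At each step it:

- is redrawn from $\omega_{1/2}$ with probability $\epsilon$;
- stays unchanged with probability $(1-\epsilon)\kappa$;
- is redrawn uniformly otherwise.

Its law at step $h$ is $\omega_{\tau_h}$, where $\tau_1=\eta/2$ and $\tau_{h+1}=(1-\epsilon)\kappa\tau_h+\epsilon/2$. Induction gives
$$\eta_h/4\le\tau_h\le1/2,$$
since $(1-\epsilon)\kappa\eta_h/4+\epsilon/2\ge(\kappa\eta_h+\epsilon)/4$.

Let $n=\lfloor H/2\rfloor$ and $\mathcal L=2\log(8HT)$. Choose $D\ge4$ with $\sum_{m>D}\lambda_m\le\epsilon^2$. For $h\le n$ and $4\le m\le D$, put
$$c_h=\epsilon v\tau_h,\qquad \zeta_h=\frac{c_h}{\sqrt{\mathcal L}},\qquad \Delta_h^2=\sum_{m=4}^D\min\{\lambda_m,\zeta_h^2\},\qquad w_{h,m}=\frac{\min\{\lambda_m,\zeta_h^2\}}{\Delta_h}.$$
Throughout this appendix $0/0=0$. Directly from the definitions,
$$\sum_mw_{h,m}=\Delta_h,\qquad\sum_mw_{h,m}^2\le\zeta_h^2,\qquad\sum_m\frac{w_{h,m}^2}{\lambda_m}\le1.\tag{2}$$
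Finally, set
$$W=\sum_{h\le n}(\Delta_h+2\epsilon),\qquad\theta=\tfrac14\min\{1,1/W\},\qquad q_h=\theta(\Delta_h+2\epsilon).$$
Then $\sum_{h\le n}2q_h\le1/2$.

### B.2 The Instances

There are *live* states $(x,g)\in[N]\times G$, where $N=16H^2T^2$. We call $x$ the *label*. There are also two absorbing states, win and lose. The reward is $1$ at win and $0$ elsewhere.

Actions are pairs $(a,b)$ with $a=(a_4,\dots,a_D)\in\{\pm1\}^{D-3}$ and $b\in\{\pm1\}$. The group acts by $g'(x,g)=(x,g'g)$, and fixes the absorbing states and all actions. The features are
$$\phi=\big(\mathbf 1_{\rm live},\ \mathbf 1_{\rm win},\ \mathbf 1_{\rm lose},\ (\sqrt{\lambda_m}\,a_m\mathbf 1_{\rm live})_{m=4}^D\big).$$
They are invariant and satisfy Assumption 2.

An instance is indexed by $u\in\{\pm1\}^{D-3}$ and by *frames* $\xi_1,\dots,\xi_N\in G$. The orientation of $(x,g)$ is $o=g\xi_x$, so a label and an orientation determine a live state. The initial state has a uniform label and orientation law $\omega_{\tau_1}$.

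For $h\le n$, let $f_h(a)=\theta\sum_mw_{h,m}u_ma_m$ and
$$y_h(o,a,b)=f_h(a)-\frac{\chi(o)}{v\tau_h}\,f_h(a)\,\mathbf 1\{|f_h(a)|\le\theta c_h\}+\theta\epsilon\,b\,\chi(o).$$
If $\tau_h=0$, then $f_h=0$ and the middle term is omitted. The last two terms are each at most $\theta\epsilon$ in absolute value, so $|y_h|\le q_h$. For $h>n$, put $q_h=f_h=y_h=0$.

From a live state, the process moves to win with probability $q_h+y_h$ and to lose with probability $q_h-y_h$. Otherwise it draws a uniform label and updates its orientation by the chain.

**Verification of the assumptions.** Symmetrization replaces $y_h$ by $f_h(a)$, because $\chi$ has mean zero. It also replaces $\omega_{1/2}$ by $\omega_0$ in the chain. The transition defect is therefore at most $2\theta\epsilon+\epsilon/4\le\epsilon$. Also $\operatorname{imb}(\mu)\le\eta/4$.

The laws $\bar P_h(\cdot\mid z)$ and $\bar P_h(\cdot\mid gz)$ differ only through the branch that keeps the orientation. That branch has probability at most $\kappa$.

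For invariant $V$, the function $\bar P_hV$ is the sum of two parts. One is a combination of the three indicators with coefficients bounded by $\|V\|_\infty$. The other is $(V(\text{win})-V(\text{lose}))f_h\mathbf 1_{\rm live}$. By (2),
$$\|\bar P_hV\|_{k_G}^2\le(3+4\theta^2)\|V\|_\infty^2\le4\|V\|_\infty^2 .$$
The reward has norm at most $1$, so Assumption 1 holds.

### B.3 What the Learner Sees

Draw $u$ and the frames independently and uniformly. Call an action at a live state and step $h\le n$ *revealing* if $|f_h(a)|>\theta c_h$. The construction gives the identity
$$\mathbb E_{o\sim\omega_{\tau_h}}\,y_h(o,a,b)=f_h(a)\,\mathbf 1\{|f_h(a)|>\theta c_h\}+\theta c_hb.\tag{3}$$

Consider the *fresh process*, in which a new uniform frame is drawn at every visit to a live state. By sampling each frame when it is first needed, we couple this process with the true one until a label repeats. A repeat has probability at most $((H+1)T)^2/(2N)\le1/8$.

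In the fresh process, the observed live states are uniform and independent of the orientations. The probability $2q_h$ of absorption does not depend on the orientation either. Thus, given $u$, everything observed so far and the current action, the orientation at a live step $h$ has law $\omega_{\tau_h}$.

By (3), a non-revealing action then leads to win and lose with probabilities $q_h\pm\theta c_hb$. Until the first revealing action, the observations can be coupled with those of a process that always uses these probabilities. That process is independent of $u$.

For fixed $a$, Hoeffding's inequality and (2) give
$$\mathbb P_u\big(|f_h(a)|>\theta c_h\big)\le2e^{-\mathcal L/2}=\frac1{4HT}.$$
A union bound over at most $nT$ actions shows that a revealing action occurs with probability at most $1/8$.

For $h\le n$, let $E_{t,h}$ be the event that the state at step $h$ of episode $t$ is live, and that no repeated label or revealing action has occurred up to and including this step. Then
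$$\mathbb P(E_{t,h})\ge\tfrac12-\tfrac18-\tfrac18=\tfrac14 .$$

### B.4 The Regret

The regret is the expected sum of the nonnegative gaps $V_h^\star(s_h^t)-Q_h^\star(z_h^t)$. At a live state, the action affects only the split between win and lose. The gap is therefore
$$(H-h)\big(\max_{a',b'}y_h(o,a',b')-y_h(o,a,b)\big).$$
Take $a'=u$ and choose $b'$ with $b'\chi(o)=|\chi(o)|$. Since $f_h(u)=\theta\Delta_h$ and $c_h\le\epsilon/2$,
$$\mathbb E_{o\sim\omega_{\tau_h}}\max_{a',b'}y_h\ge\theta\epsilon v+\theta\Delta_h\mathbf 1\{\Delta_h>\epsilon/2\}.$$
By (3), a non-revealing action has mean at most $\theta\epsilon v/2$. The difference is at least
$$\theta\big(\epsilon/3+\Delta_h\mathbf 1\{\Delta_h>\epsilon/2\}\big)\ge q_h/8 .$$
Keep only the gaps on the events $E_{t,h}$, where the true and fresh processes agree. Averaging over instances,
$$\mathbb E\,R(T)\ge T\sum_{h\le n}\frac14\cdot\frac H2\cdot\frac{q_h}8=\frac{TH\min\{1,W\}}{256}.\tag{4}$$

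It remains to compare $W$ with $F$. We have $\psi(\zeta_h)^2\le3\zeta_h^2+\Delta_h^2+\epsilon^2\le(\Delta_h+2\epsilon)^2$ and $\zeta_h\ge\delta_h/(6\sqrt{\mathcal L})$. The monotonicity properties of $\psi$ give
$$W\ge\frac c{\sqrt{\mathcal L}}\sum_{h\le n}\big(\epsilon+\psi(\delta_h)\big).\tag{5}$$

Solving the recursion gives $\eta_h=\min\{1,\kappa^{h-1}\eta+\epsilon\sum_{j=0}^{h-2}\kappa^j\}$. Hence $\eta_{h'}\le\frac{h'-1}{h-1}\eta_h$ for $2\le h\le h'$. In particular, $\psi(\delta_{h'})\le6\psi(\delta_h)$ whenever $n/2<h\le n<h'\le H$. There are at most three times as many such $h'$ as such $h$, so
$$\sum_{h\le H}\psi(\delta_h)\le19\sum_{h\le n}\psi(\delta_h).$$
Together with (4) and (5), this proves the bound on average over instances, and hence for some instance. $\blacksquare$

## C Proofs of Theorem 2 and Corollary 1

**Concentration.** Given the past, the episodes of a batch are independent and identically distributed. The variables being averaged lie in $[-H,H]$, and each depends on at most two components of $f$. Apply Hoeffding's inequality to at most $2HN_\alpha^2$ estimates in each of at most $T$ batches. With probability at least $1-1/T$, every estimate from a completed level-$\ell$ batch is within $H2^{-\ell}$ of its mean. We work on this event. Its complement contributes at most $H$ to the regret.

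**Factorization.** By Assumption 1,
$$f_h-\bar r_h-\bar P_hV^f_{h+1}=\langle w_h(f),\phi\rangle\quad\text{with}\quad\|w_h(f)\|\le4H .$$
Let $x_h(\pi)=\mathbb E_\pi\phi(z_h)$, with the expectation taken in the true MDP. Its coordinates satisfy the hypothesis of Lemma 1. Every policy played is equivariant, so Proposition 1 gives
$$|\mathcal E_h(f,\pi)-\langle w_h(f),x_h(\pi)\rangle|\le4H\delta_h.\tag{6}$$

**A good candidate survives.** Choose $f^\circ\in\mathcal F$ with $\|f_h^\circ-\bar Q_h^\star\|_\infty\le H\alpha$ for all $h$. Then $|\langle w_h(f^\circ),\phi\rangle|\le2H\alpha$ pointwise. By (6), on a level-$\ell$ batch,
$$|\widehat{\mathcal E}_h(f^\circ)|\le2H\alpha+4H\delta_h+H2^{-\ell}\le7H\alpha_{h,\ell}.$$
So $f^\circ$ is never deleted.

**There are few rounds.** Fix $(h,\ell)$, and write $\alpha'=\alpha_{h,\ell}$ and $n=\lceil\gamma(\alpha')\rceil$. By (1), $n\le\frac32\gamma(\alpha')$.

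Suppose that step (b) is executed $n$ times for this pair, with candidates $f^1,\dots,f^n$. Put $w_i=w_h(f^i)$ and $x_i=x_h(\pi^{f^i})$. Each candidate survived the earlier deletions and then failed its own test. By (6) and (1),
$$|\langle w_i,x_j\rangle|\le12H\alpha'\quad(j<i),\qquad\langle w_i,x_i\rangle>25H\Psi(\alpha').$$
With $\Lambda_i=n\alpha'^2I+\sum_{j<i}x_jx_j^\top$, we obtain
$$\|w_i\|_{\Lambda_i}^2\le(16+144)H^2n\alpha'^2\le240H^2\Psi(\alpha')^2 .$$
Cauchy–Schwarz gives $\|x_i\|^2_{\Lambda_i^{-1}}>625/240>2$. Lemma 1 then yields $n\log3\le\gamma(\alpha')\le n$, a contradiction.

Each pair $(h,\ell)$ therefore causes at most $\gamma(\alpha')\le\gamma(\alpha)$ executions of step (b). Step (a) is executed at most $L$ times. The number of rounds is at most $1+L+LH\gamma(\alpha)\le2LH\gamma(\alpha)$.

**Each round is cheap.** Suppose that the level-$\ell$ batch for $f$ does not end the round. Then $\ell^\star\ge\ell$ when $f$ was chosen, so
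$$U(f)\ge U(f^\circ)-2H2^{-\ell}\ge\mathbb E_\mu\bar V_1^\star-3H2^{-\ell}\ge J^\star-H^2\epsilon-3H2^{-\ell}.$$
Also $\mathcal E_h(f,\pi^f)\le31H\Psi(\alpha_{h,\ell})$ for every $h$. Telescoping gives $U(f)-J(\pi^f)=\sum_h\mathcal E_h(f,\pi^f)$. Hence
$$J^\star-J(\pi^f)\le H^2\epsilon+31H\sum_h\Psi(\delta_h)+34H^2\Psi(2^{-\ell}).\tag{7}$$
For $\ell=0$, this inequality holds trivially for every policy.

Apply (7) at level $\ell-1$ to each level-$\ell$ batch, and at level $L$ to step 3. The first two terms give the first term of the theorem. In one round, the last term contributes at most
$$\sum_{\ell=1}^L34\,n_\ell H^2\Psi(2^{1-\ell})\le CH^2\iota\sqrt{\gamma(\alpha)}\sum_{\ell=1}^L2^\ell\le\frac{CH^2\iota\,\Psi(\alpha)}{\alpha^2}.$$
In step 3 it contributes at most $34TH^2\Psi(\alpha)$. Summing over rounds proves Theorem 2. $\blacksquare$

**Proof of Corollary 1.** The lower bound is Theorem 1. For the upper bound, choose $\alpha=2^{-L}\in[\epsilon^2/4,\epsilon^2/2]$. Using the bound on $\log N_\alpha$ from Section 4.3, choose $T_0$ so that $T\ge LH\gamma(\alpha)\iota/\alpha^2$ for all $T\ge T_0$.

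We have $\delta_h\ge\epsilon^2$ for $h\ge2$. So the second term of Theorem 2 is at most a constant times the first. Apply (1) to each $\delta_h\ge\epsilon^2$. If $\delta_1<\epsilon^2$, use $\Psi(\delta_1)\le\Psi(\delta_2)$. Together with $R(T)\le HT$, this gives the claim. $\blacksquare$

## D Proof of Theorem 3

### D.1 Lower Bound

The hypothesis implies $\epsilon\le1/8$ and $K\epsilon\ge64$. Let $\mathbf e$ be the first coordinate vector. Take the rows of a $K\times K$ Hadamard matrix, multiply them by $\sqrt{\lambda_{K+1}}$, and place them in coordinates $2,\dots,K+1$. This gives orthogonal vectors $v_0,\dots,v_{K-1}$ of norm $B=\sqrt{K\lambda_{K+1}}\ge4\Delta$.

**The instance.** There are two states fixed by $G$, called main and blank, and a free orbit $\{\mathrm{rare}_g:g\in G\}$. The actions $0,\dots,K-1$ are fixed by $G$. The features are
$$\phi(\mathrm{main},0)=\mathbf e+\tfrac12v_0,\qquad\phi(\mathrm{main},i)=\mathbf e+v_i\quad(i\ge1),$$
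$$\phi(\mathrm{blank},\cdot)=\mathbf e,\qquad\phi(\mathrm{rare}_g,\cdot)=\mathbf e+\tfrac{\epsilon}{2\Delta}v_0 .$$
Episodes start at main. Every transition goes to $\mathrm{rare}_{\rm id}$ with probability $\epsilon$, to blank with probability $\epsilon$, and to main otherwise.

Rewards vanish before step $H$. At step $H$, the pair $(\mathrm{main},0)$ pays $\Delta$, and each $\mathrm{rare}_g$ with $g\ne{\rm id}$ pays $\epsilon|G|/(|G|-1)$. Everything else pays zero.

Then $\bar r_H=\langle2\Delta v_0/B^2,\phi\rangle$ has norm at most $1/2$, and every $\bar P_hV$ is constant. Both defects are at most $\epsilon$. So this is an instance with $\eta=\kappa=0$.

**Counts.** Let $N_t$ count the visits to blank at step $H$ in the first $t$ episodes. The process $2^{-N_t}e^{\epsilon t/2}$ is a nonnegative supermartingale starting at $1$. If $N_t<\epsilon t/2$ for some $t\ge K-1$, then this process exceeds $e^{0.15\epsilon t}>100$, because $\epsilon(K-1)\ge32$. By Ville's inequality, this has probability at most $0.01$.

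The same argument applies to $\mathrm{rare}_{\rm id}$. With probability at least $0.98$, both counts are at least $\epsilon t/2$ for all $t\ge K-1$. We show that on this event KOVI never plays $(\mathrm{main},0)$ at step $H$.

**Induction.** Suppose that it has not done so in the first $t$ episodes. All regression targets at step $H$ are then zero, so KOVI maximizes $\|\phi\|^2_{\Lambda^{-1}}$, where $\Lambda=\Lambda_H^{t+1}$. For the given design, this quantity is the posterior variance of $\langle\vartheta,\phi\rangle$ under the prior $\vartheta\sim\mathcal N(0,\rho^{-1}I)$ with unit Gaussian noise.

Put $Y=\langle\vartheta,\mathbf e\rangle$ and $X_i=\langle\vartheta,v_i\rangle$. These are independent a priori, and each $X_i$ has prior variance $s=B^2/\rho$. Let $S$ be the posterior variance of $Y$.

Let $i\ge1$ be the action played least often at main at step $H$, say $n\le t/(K-1)$ times. Conditioning on $Y$ shows that its posterior variance is
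$$\operatorname{Var}(Y+X_i)=\frac s{1+sn}+\frac S{(1+sn)^2}.\tag{8}$$
If $n\ge1$, then $t\ge K-1$, and the visits to blank give $S\le2/(\epsilon t)$. So $nS\le1/16$ in all cases.

*Case $sn\le1$.* Expression (8) is at least $s/2+S-2snS\ge S+3s/8$. The variable $X_0$ has been observed only through $Y+\frac\epsilon{2\Delta}X_0$. Its conditional mean given $Y$ is thus nonincreasing in $Y$, so the posterior covariance of $Y$ and $X_0$ is nonpositive. Hence action $0$ has variance at most $S+s/4$, which is strictly smaller than (8).

*Case $sn>1$.* Expression (8) exceeds $1/(2n)\ge K/(4t)$. On the other hand,
$$\phi(\mathrm{main},0)=\frac\Delta\epsilon\,\phi(\mathrm{rare}_{\rm id},\cdot)+\Big(1-\frac\Delta\epsilon\Big)\phi(\mathrm{blank},\cdot).$$
The corresponding combination of sample means is an unbiased estimator, and its variance bounds the posterior variance. That variance is at most
$$\frac{\Delta^2}{\epsilon^2}\cdot\frac4{\epsilon t}\le\frac K{4t}.$$

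In both cases action $0$ is not a maximizer, whatever the current $\rho,\beta>0$. This completes the induction. Each episode therefore loses $\Delta$ with probability at least $1-2\epsilon-0.02\ge1/2$. $\blacksquare$

### D.2 Upper Bound

We follow the usual analysis of optimistic least squares (Jin et al., 2020), but condition on the *orbit* of each input instead of the input itself. Write $\eta_*=\max_h\eta_h\ge\epsilon$.

Fix $h$ and put $\phi_t=\phi(z_h^t)$. Let $\mathcal G_t$ be generated by the first $t-1$ episodes and the orbit of $z_h^t$. Then $\phi_t$ is $\mathcal G_t$-measurable. For invariant $V:\mathcal S\to[0,H-h]$, write
$$r_h(z_h^t)+V(s_{h+1}^t)=\langle w_V,\phi_t\rangle+b_t(V)+\xi_t(V).$$
Here $\langle w_V,\phi\rangle=\bar r_h+\bar P_hV$ with $\|w_V\|\le2H$, and $b_t(V)=\mathbb E[e_{h,V}(z_h^t)\mid\mathcal G_t]$. For fixed $V$, the remainder $\xi_t(V)$ has conditional mean zero and absolute value at most $H$.

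**Bias.** Let $I_t\in[0,1]$ be the imbalance of the law of $z_h^t$ given $\mathcal G_t$. By Proposition 1, $|b_t(V)|\le2H\epsilon I_t$ for all $V$.

Given the first $t-1$ episodes, the mean of $I_t$ is the imbalance of the law of $z_h^t$. This is at most $2\eta_*$, because the policy of KOVI is equivariant. By Azuma's inequality, $\sum_tI_t\le3T\eta_*$ except with probability $e^{-T\eta_*^2/2}$. In that case,
$$\sum_tb_t(V)^2\le12H^2\rho\quad\text{for all }V.\tag{9}$$

**Noise.** Each value function used by KOVI is the maximum over actions of a clipped function $\langle w,\phi\rangle+7H\|A\phi\|$. Here $\|A\|\le1$, and comparison of the ridge objective with $w=0$ gives $\|w\|\le H/\alpha$.

Choose $D$ with $\sum_{m>D}\lambda_m\le c\alpha^6/\Sigma$, and truncate $\phi$ to its first $D$ coordinates. After truncation, $A$ may be replaced by a $D\times D$ contraction. Discretizing $w$ and $A$ gives a supremum-norm net of radius $H\alpha^2/(4\sqrt\Sigma)$ and log-cardinality $O(D^2\log(2\Sigma/\alpha))$.

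A Hilbert-space martingale $M_t$ with $M_0=0$ and increments bounded by $b$ satisfies $\mathbb P(\max_{t\le T}\|M_t\|\ge x)\le2e^{-x^2/(2Tb^2)}$ (Pinelis, 1994). Apply this at each net point with $b=H\sqrt\Sigma$ and $x=H\rho/2$. Each failure probability is at most $2e^{-T\alpha^4/(8\Sigma)}$. Passing from the net to the whole class adds at most $H\rho/2$, so
$$\Big\|\sum_{j<t}\phi_j\xi_j(V)\Big\|\le H\rho\quad\text{for all }t\le T\text{ and all such }V.\tag{10}$$

Choose $T_1$ so that, for $T\ge T_1$, we have $\rho\ge\Sigma$, and (9) and (10) hold for all $h$ with probability at least $1-\epsilon$.

**Regret.** Let $\hat w$ be the ridge estimate for $V=V_{h+1}^t$, and let $\Lambda=\Lambda_h^t$. Use $\|\sum_j\phi_jb_j\|_{\Lambda^{-1}}^2\le\sum_jb_j^2$ together with (9) and (10). The regularization, bias and noise terms give
$$\|\hat w-w_V\|_\Lambda\le(2+\sqrt{12}+1)H\sqrt\rho\le7H\sqrt\rho .$$
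Backward induction now yields $Q_h^t\ge\bar Q_h^\star$. We also have
$$Q_h^t\le r_h+P_hV_{h+1}^t+H\epsilon+14H\sigma_h^t .$$
Telescoping along the policy $\pi^t$ of episode $t$ and using Proposition 1,
$$J^\star-J(\pi^t)\le2H^2\epsilon+14H\sum_h\mathbb E_{\pi^t}\sigma_h^t(z_h).$$

Since $\rho\ge\Sigma$, we have $\|\phi_t\|^2_{\Lambda^{-1}}\le1$. Lemma 1 then gives $\sum_t\sigma_h^t(z_h^t)^2\le2\rho\gamma(\alpha)$ on every sample path. By Cauchy–Schwarz, $\sum_t\sigma_h^t(z_h^t)\le\sqrt2\,T\Psi(\alpha)$.

Summing over $t$ and $h$, and adding $\epsilon HT$ for the failure event, gives $R(T)\le T\big(3H^2\epsilon+20H^2\Psi(\alpha)\big)$. $\blacksquare$
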